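# The Price of Reusing Data in Iterative Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Value-Aware Model Learning (IterVAML) refits a transition model at every step of value iteration. For a convex model class with metric entropy $\varepsilon^{-2\alpha}$, $0<\alpha<1$, Farahmand [2018] bounds its excess squared error by $O(n^{-1/(1+\alpha)})$. That analysis gives each iteration $n$ fresh samples, a requirement that was expected to be removable.

We show that it cannot be removed, and we determine the cost of reusing one dataset. For finite MDPs with at most $A\ge3$ actions per state, exact backups, and a fixed discount factor, the worst-case error is, up to powers of $\log n$,

$$
\left(\frac{\min\{\log A,\,n^\alpha\}^{\alpha}}{n}\right)^{\frac1{1+\alpha}}\ \text{ if }\alpha<\tfrac12,
\qquad
\left(\frac{\min\{\log A,\,n\}}{n}\right)^{\frac1{1+\alpha}}\ \text{ if }\alpha\ge\tfrac12 .
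$$

When $A$ is unrestricted, the rate exponent is therefore $1-\alpha$ below $\alpha=1/2$, and it jumps to zero at $\alpha=1/2$. The lower bound holds even when the class contains the true model.

## 1 Introduction

Value-aware model learning judges a transition model by how well it predicts next-state values [Farahmand et al., 2017]. IterVAML [Farahmand, 2018] applies this idea to the value function that the planner currently holds. Its guarantee assumes independent datasets across iterations. The algorithm itself reuses data, and the extended version of that paper describes the assumption as "likely not needed".

There is a reason to expect this. Fitted value iteration can be analyzed on a single dataset by making the error bounds uniform over the possible regression targets [Munos and Szepesvári, 2008]. IterVAML, however, has a second source of dependence. Its regression functions are the model's predictions of the current value function, so the regression class itself depends on the earlier fits (Section 3).

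We construct examples in which this dependence alone makes IterVAML overfit (Section 4.1). With a fixed discount factor, the loss is polynomial in $n$ once $\log A$ is polynomial in $n$. Three actions suffice if the effective horizon grows instead. The examples use state-dependent action sets and have constant concentrability, and the error carries over to the returned policy.

We then prove an upper bound for exact backups that matches the examples for every $\alpha$, $n$ and $A\ge 3$, up to logarithmic factors and at a fixed discount factor (Section 4.2). It does not depend on the number of states. To our knowledge, these are the first matching bounds for IterVAML with reused data. Appendix C discusses related work.

## 2 Background on Iterative VAML

Consider an MDP with a finite state space, a discount factor $\gamma\in(0,1)$, a known reward with $|r|\le1$, and an unknown transition kernel $P^*$. Each state has its own set of at most $A$ actions. Let $\mathcal Z$ be the set of state-action pairs and $H=1/(1-\gamma)$. We write $P_zV=\sum_{x'}P(x'|z)V(x')$, and $\|\cdot\|_{t,\mu}$ for the $L_t(\mu)$-norm.

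Given a model class $\mathcal M$ and transitions $(Z_i,X_i')_{i=1}^n$, IterVAML starts from $\hat Q_0=r$. With $\hat V_k(x)=\max_a\hat Q_k(x,a)$, it computes

$$
\hat P^{(k+1)}\in\operatorname*{argmin}_{P\in\mathcal M}\sum_{i=1}^n\big|\hat V_k(X_i')-P_{Z_i}\hat V_k\big|^2,
\qquad
\hat Q_{k+1}=r+\gamma\hat P^{(k+1)}\hat V_k. \tag{1}
$$

The backup is exact, so every error comes from model learning. Define the modelling error $e_k=(P^*-\hat P^{(k+1)})\hat V_k$ and the excess error

$$
\mathcal E_k=\|e_k\|_{2,\nu}^2-\min_{P\in\mathcal M}\|(P-P^*)\hat V_k\|_{2,\nu}^2,
$$

where $\nu$ is the distribution of $Z_i$.

Farahmand [2018, Theorem 1] shows that, with fresh data and at a fixed confidence level, $\mathcal E_k=O(\|\hat V_k\|_\infty^2n^{-1/(1+\alpha)})$. The constant depends on neither $A$ nor $\gamma$. Theorem 2 of that paper, whose proof also applies to state-dependent action sets, bounds the loss of the greedy policy $\pi_K$ of $\hat Q_K$:

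$$
\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\gamma\,\bar C(\rho,\nu)\max_{k<K}\|e_k\|_{2,\nu}+2\gamma^K\Big]. \tag{2}
$$

The concentrability coefficient is $\bar C(\rho,\nu)=(1-\gamma)^2\sum_{k\ge1}k\gamma^{k-1}\bar c(k)$. Here $\bar c(k)$ is the largest value of $\|\mathrm d\mu/\mathrm d\nu\|_{2,\nu}$ over the state-action distributions $\mu$ reachable from $\rho$ in $k$ steps.

## 3 Iterative VAML with a Reused Dataset

We first describe the failure informally. Suppose that the data visit $d$ states, each of which produces pure noise. Three things then happen.

1. The first fit selects a parameter that records the signs of the noise at these states. The parameter barely affects predictions on the data, so this fit is accurate.
2. The same parameter affects transitions at states that the true environment never reaches. Maximizing over actions there turns the record into a value function that displays the signs.
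3. The next fit can send probability to those states. Their values correlate with the noise, so doing this lowers the empirical loss.

A pattern of $d$ signs is accepted up to an amplitude of order $\sqrt{d/n}$. The question is how large a record a convex class of small entropy can hold, and how much of it the maximization can display. The answer changes at $\alpha=1/2$.

## 4 Theoretical Analysis of Data Reuse

We make two assumptions.

**Assumption A1 (Samples)** All iterations use the same $n$ i.i.d. transitions, with $Z_i\sim\nu$ and $X_i'\sim P^*(\cdot|Z_i)$.

**Assumption A2 (Model Space)** The class $\mathcal M$ is compact and convex. For some $\alpha\in(0,1)$, every distribution $\mu$ on $\mathcal Z$, and every $\varepsilon>0$,

$$
\log\mathcal N(\varepsilon,\mathcal M,d_\mu)\le\varepsilon^{-2\alpha},
\qquad d_\mu(P,P')^2=\sum_z\mu(z)\|P_z-P'_z\|_1^2 .
$$

This is the capacity assumption of Farahmand [2018] with its constants set to one. That paper writes a 2-norm on next-state distributions and uses it only to bound the 1-norm, so we use the 1-norm directly. Since the Euclidean norm is smaller, our examples also satisfy the Euclidean version.

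For $m\ge1$, define the rate

$$
\phi_\alpha(n,m)=
\begin{cases}
\big(\min\{m,n^\alpha\}^\alpha/n\big)^{1/(1+\alpha)},&\alpha<1/2,\\[2pt]
\big(\min\{m,n\}/n\big)^{1/(1+\alpha)},&\alpha\ge1/2.
\end{cases}
$$

Appendix A states the published results that we use, labelled (F1)–(F6).

### 4.1 Lower Bound

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $c(\alpha)>0$ with the following property. Let $n\ge1$, $A\ge3$ and $\ell\ge1$ be integers, and let $\gamma\in(0,1)$. There are a finite MDP with at most $A$ actions per state, a class $\mathcal M\ni P^*$ satisfying A2, and distributions $\rho,\nu$ with $\bar C(\rho,\nu)\le\sqrt6$, for which all value iterates are bounded by one and the following holds under A1. With probability at least $1-\exp(-n^{\alpha/(1+\alpha)}/300)$, for every choice of minimizers in (1) and all $k\ge\ell$,*

$$
\mathcal E_k\ge c(\alpha)\,\gamma^{2\ell}\,\phi_\alpha(n,\ell\log_2A),
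\qquad
\|Q^*-Q^{\pi_{k+1}}\|_{1,\rho}\ge c(\alpha)\,\gamma^{\ell+2}\sqrt{\phi_\alpha(n,\ell\log_2A)} .
$$

*Proof.* **Parameters.** Let $m=\lfloor\min\{\ell\log_2A,n^\alpha\}\rfloor$ if $\alpha<1/2$, and $m=\lfloor\min\{\ell\log_2A,n\}\rfloor$ otherwise. Put $\phi=\phi_\alpha(n,m)$. Then $m/n\le\phi\le1$ and $\phi\ge\phi_\alpha(n,\ell\log_2A)/2$. Set $J=\lfloor n\phi/m\rfloor$ and $d=Jm$, so that $n\phi/2\le d\le n$ and

$$
Jm^{1-\alpha}\phi^\alpha\le1\quad(\alpha<1/2),
\qquad J\phi^\alpha\le1\quad(\alpha\ge1/2). \tag{3}
$$

For a small constant $w_0=w_0(\alpha)\le1/4$, let

$$
\Delta=w_0\sqrt\phi,\qquad\zeta=\Delta/400,\qquad\omega=w_0\gamma^\ell\zeta .
$$

Let $\mathcal C\subset\{\pm1\}^m$ be maximal among the sets with $\mathcal C=-\mathcal C$ whose elements are at Euclidean distance at least $\sqrt m/10$ from one another. Divide the $d$ coordinates into $J$ blocks of length $m$, writing $j=(b,i)$, and let $\mathcal U=\mathcal C^J$. By maximality, every vector of $\{\pm1\}^d$ is within $\sqrt d/10$ of $\mathcal U$.

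Define the similarity $\kappa(c,c')=\langle c,c'\rangle/m$ if $\alpha<1/2$, and $\kappa(c,c')=\mathbb I\{c=c'\}$ otherwise. In both cases

$$
\kappa(c,c)=1,\qquad\kappa(c,c')\le1-1/200\quad\text{for distinct }c,c'\in\mathcal C. \tag{4}
$$

A model has parameters $w\in[0,w_0]$ and $\theta=(\theta^1,\dots,\theta^J)$, where each $\theta^b$ is a distribution on $\mathcal C$. We identify the vertices of this product of simplices with $\mathcal U$. Put

$$
\sigma^b_\theta(c)=\sum_{c'}\theta^b_{c'}\kappa(c,c'),
\qquad h(\theta)=\sum_{b,c}\theta^b_c\,h^{b,c}\in\mathbb R^d .
$$

The vector $h^{b,c}$ lies within $\zeta/(2J)$, in supremum norm, of the vector that equals $c$ on block $b$ and zero elsewhere. We require $h^{b,-c}=-h^{b,c}$. Thus $\|h(\theta)\|_\infty\le2$, and $\|h(u)-u\|_\infty\le\zeta/2$ for $u\in\mathcal U$.

We use the remaining freedom to exclude ties. Consider the finite set

$$
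\mathcal R=\big\{\xi-\operatorname{diag}(N)v:\ \xi,N\in\{-n,\dots,n\}^d,\ v\in\{0\}\cup\omega\mathcal U\big\}\setminus\{0\}.
$$

By avoiding finitely many hyperplanes, we ensure that for each $R\in\mathcal R$ and each $b$, the numbers $\langle R,h^{b,c}\rangle$, $c\in\mathcal C$, are distinct. Finally, take $0<\eta\le\omega/16$ so small that $8n\eta$ is less than every gap between these numbers.

**The MDP.** The states and their transitions under the model $(w,\theta)$ are as follows. Rewards that are not mentioned are zero.

- The states $s_+$ and $s_-$ have one action each, with rewards $+1$ and $-1$. They lead to an absorbing state $s_0$ with one action.
- The initial state $x_0$ has one action, which leads uniformly to $x_1,\dots,x_d$.
- The state $x_j$ has actions $a\in\{-1,0,1\}$, and action $0$ pays $\gamma\omega/4$. Action $a$ leads to a state $y_{j,a}$ with probability $w$, and to $s_\pm$ with probability $(1-w\pm\eta a h_j(\theta))/2$.
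- Each $y_{j,a}$ is the root of an $A$-ary tree with $\ell$ levels of states, in which the action selects the child. We call the $A^\ell\ge|\mathcal C|$ state-action pairs of the last level *exits*, and label them by elements of $\mathcal C$ so that every label occurs. For $j=(b,i)$, an exit labelled $c$ leads to $s_\pm$ with probability $(1\pm p)/2$, where

$$
p=\zeta a c_i+\Delta\big(\sigma^b_\theta(c)-1\big). \tag{5}
$$

The kernels are affine in $(w,\theta)$, so they form a compact convex class $\mathcal M$. Proposition 4 in Appendix B.1 verifies the entropy condition when $w_0$ and $\eta$ are small enough. All value iterates are bounded by one.

The true model has $w=0$ and uniform $\theta^b$, so $h(\theta)=0$. Let $\rho$ be concentrated at $x_0$. Let $\nu$ give mass $1/(6d)$ to each $(x_j,a)$ with $j\ge1$, and mass $1/6$ to each of $s_+,s_-,s_0$. Then $\bar c(2)=\sqrt3$ and $\bar c(k)=\sqrt6$ for all other $k\ge1$. Hence $\bar C(\rho,\nu)\le\sqrt6$.

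**The noise.** For each sample taken at $x_j$, multiply its action by the sign of its next state, and let $\xi_j$ be the sum of these products. Let $N_j$ count the samples at $x_j$ with a nonzero action. Define $G=\max_{u\in\mathcal U}\langle\xi,u\rangle$.

We have $\tau^2:=\mathbb E\xi_j^2=n/(3d)\ge1/3$ and $\mathbb E\xi_j^4\le\tau^2+3\tau^4\le6\tau^4$. Hölder's inequality gives $\mathbb E|\xi_j|\ge\tau/\sqrt6$. Since $G\ge\|\xi\|_1-\sqrt d\,\|\xi\|_2/10$, it follows that $\mathbb EG\ge0.3\,d\tau$.

Changing one sample changes $G$ by at most $2$. By McDiarmid's inequality, with probability at least $1-e^{-d/150}$,

$$
G\ge0.1\,d\tau=\sqrt{nd/300}\ge8n\zeta. \tag{6}
$$

As $d\ge n^{\alpha/(1+\alpha)}/2$, this event has the required probability. We work on it from now on. Call $u\in\mathcal U$ *aligned* if $\langle\xi,u\rangle\ge G/2$.

**One fit.** Suppose that $\hat V_k(y_{j,a})=av_j$ for all $j,a$, where either $v=0$ or $v=\gamma^\ell\zeta u$ with $u$ aligned. We claim that every minimizer in (1) has an aligned vertex as its $\theta$, and has $w=w_0$ if $v\ne0$.

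The prediction at $(x_j,a)$ is $af_j$, where $f=wv+\eta h(\theta)$. Up to a constant, the loss is

$$
-2\langle\xi,f\rangle+\sum_jN_jf_j^2 .
$$

Let $R=\xi-\operatorname{diag}(N)f$. Since $\|f\|_\infty\le\zeta$, we have $\|R-\xi\|_1\le n\zeta\le G/8$ for all parameters.

If $v\neq0$, the derivative of the loss in $w$ is $-2\gamma^\ell\zeta\langle R,u\rangle$. This is negative because $\langle R,u\rangle\ge3G/8$. Hence $w=w_0$.

In either case, a minimizer has $wv\in\{0\}\cup\omega\mathcal U$. The vector $R^0=\xi-\operatorname{diag}(N)wv$ is nonzero because $\|\xi\|_1\ge G>n\zeta$, so $R^0\in\mathcal R$. First-order optimality shows that $\theta^b$ is supported on the maximizers of $c\mapsto\langle R,h^{b,c}\rangle$. These scores are within $4n\eta$ of $\langle R^0,h^{b,c}\rangle$, so the maximizer is unique. Therefore $\theta$ is a vertex $u'$, and it maximizes $\langle R,h(\cdot)\rangle$ over $\mathcal U$.

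For every $\tilde u\in\mathcal U$, the bound $\|R\|_1\le2n$ gives

$$
|\langle R,h(\tilde u)\rangle-\langle\xi,\tilde u\rangle|\le\|R\|_1\,\zeta/2+n\zeta\le G/4 .
$$

Thus $\langle\xi,u'\rangle\ge G/2$, which proves the claim.

**All fits.** Suppose that $\theta$ is a vertex $u$. In the tree of $y_{j,a}$, with $j=(b,i)$, an exit labelled by the $b$-th block of $u$ has $p=\zeta au_j$. By (4), every other exit has $p\le\zeta-\Delta/200=-\zeta$. The maximum of (5) over the exits is therefore $\zeta au_j$.

For $k<\ell$, all roots have value zero. For $k\ge\ell$, the value of a root is $\gamma^\ell$ times the maximum of (5) under $\hat P^{(k-\ell+1)}$. By induction, the claim applies at every iteration, with $v\ne0$ whenever $k\ge\ell$.

Fix $k\ge\ell$. The fitted model has $|f_j|\ge\omega-2\eta\ge\omega/2$ for every $j$, while the true next-state expectation at $(x_j,a)$ is zero. The pairs $(x_j,\pm1)$ have total mass $1/3$, so $\mathcal E_k\ge\omega^2/12$.

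At each $x_j$, one nonzero action has estimated value at least $\gamma\omega/2$ and true value zero. Action $0$ has estimated and true value $\gamma\omega/4$. The greedy policy therefore errs at every $x_j$, and its loss at $x_0$ is $\gamma^2\omega/4$. Substituting $\omega=w_0^2\gamma^\ell\sqrt\phi/400$ completes the proof. $\square$

With $\ell=1$ and $\log_2A\ge n^\alpha$, the theorem gives an error of order at least $n^{-(1-\alpha)}$ for $\alpha<1/2$. With $\log_2A\ge n$, it gives a constant error for $\alpha\ge1/2$. The fresh-data bound thus fails under reuse for every $\alpha$, already at the second fit. The instances depend on $n$, which is enough to refute a uniform finite-sample bound.

A long horizon can replace the large action sets. Take $A=3$ and $H=2\ell\le2n$, so that $\gamma^\ell\ge1/2$. For $\alpha\ge1/2$, the error is of order at least $(H/n)^{1/(1+\alpha)}$, although all values are bounded by one. This is the order of the fresh-data guarantee for a batch of only $n/H$ samples.

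The instances themselves are easy. The likelihood decreases in $w$, so maximum likelihood chooses $w=0$. Its model values the nonzero actions at no more than $2\gamma\eta<\gamma\omega/4$, and its performance loss is zero. Note also that the targets $\hat V_k(X_i')$ are the same at every iteration. All the overfitting passes through the regression class.

For $\ell=1$, the bound on $\mathcal E_1$ survives three changes to the setting.

- **Accumulated data.** Algorithm 1 of Farahmand [2018] adds a new batch at each iteration and keeps the old ones. Let $u$ be selected by the first batch, and let $\xi'$ be the noise of a second batch from $\nu$. By Hoeffding's inequality and (6), $\langle\xi',u\rangle>-G/4$ except with conditional probability $e^{-d/9600}$. The combined residual then has $\langle R,u\rangle>G/4-2n\zeta\ge0$, so again $w=w_0$.
- **Fitted backups.** Suppose that $\hat Q_1$ is fitted by least squares over the convex class $\{r+\gamma P\hat V_0:P\in\mathcal M\}$. The minimal loss is zero, so every solution is the exact backup of some minimizer in (1). The theorem covers all such minimizers.
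- **A common action set.** Padding the action sets with duplicates leaves the modelling errors unchanged. It does make $\bar C$ grow with $A$.

### 4.2 Upper Bound and Error Propagation

Let $(B_PV)(x)=\max_a[r(x,a)+\gamma P_{x,a}V]$. The value functions that IterVAML can produce lie in $\mathcal V=\bigcup_k\mathcal V_k$, where

$$
\mathcal V_0=\{\hat V_0\},\qquad\mathcal V_{k+1}=\{B_PV:P\in\mathcal M,\ V\in\mathcal V_k\}.
$$

They are all bounded by $H$. Let $\mathcal W=\{PV:P\in\mathcal M,V\in\mathcal V\}$. The next result does not require $P^*\in\mathcal M$.

**Theorem 2.** *Suppose that A1 and A2 hold, with $n\ge3$ and $A\ge2$. There is $C=C(\alpha,\gamma)$ such that, for any $\delta\in(0,1)$, the iterates (1) satisfy, with probability at least $1-\delta$,*

$$
\sup_{k\ge0}\mathcal E_k\le U_n:=C\left[\phi_\alpha(n,\log_2A)\log^Cn+\frac{\log(1/\delta)}n\right].
$$

*Proof.* Put $m=\log_2A$. Since $\mathcal E_k\le4H^2$, we may assume that $n$ is large, and that $m\le n$ if $\alpha\ge1/2$.

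For each $V\in\mathcal V$, let $\tilde P^V$ minimize $\|(P-P^*)V\|_{2,\nu}$ over $\mathcal M$. Let $\mathcal G$ consist of the functions

$$
g_{P,V}(z,x')=\frac{|P_zV-V(x')|^2-|\tilde P^V_zV-V(x')|^2}{4H^2},
\qquad P\in\mathcal M,\ V\in\mathcal V .
$$

They satisfy $|g_{P,V}|\le\min\{1,|(P_z-\tilde P^V_z)V|/H\}$. The function $\tilde P^VV$ is the projection of $P^*V$ onto a convex set, so $\|(P-\tilde P^V)V\|_{2,\nu}^2\le4H^2\,\mathbb Eg_{P,V}$. Hence $\mathbb Eg^2\le4\mathbb Eg$ on $\mathcal G$.

Each $g$ is a Lipschitz function of two members of $\mathcal W$ and one member of $\mathcal V$. Proposition 7 in Appendix B.4 therefore bounds the $L_2$ entropy of $\mathcal G$, under every distribution and for $\varepsilon\le1$, by $CB\varepsilon^{-q}\log^C(e/\varepsilon)$. We may take

$$
(B,q)=
\begin{cases}
(m^\alpha,\,2\alpha)\ \text{ or }\ \big(1,\,\tfrac{2\alpha}{1-\alpha}\big),&\alpha<1/2,\\[2pt]
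(m\log^2(em),\,2\alpha),&\alpha\ge1/2.
\end{cases}
$$

In every case $q<2$. We absorb the logarithm using $\log^C(e/\varepsilon)\le(C\log n)^C(e/\varepsilon)^{1/\log n}$, and apply (F6) with exponent $q+1/\log n$. This change of exponent costs at most a factor $n^{1/\log n}=e$. With probability at least $1-\delta$, all $g\in\mathcal G$ then satisfy

$$
\mathbb Eg\le2\mathbb E_ng+C(B/n)^{2/(2+q)}\log^Cn+C\log(1/\delta)/n,
$$

where $\mathbb E_n$ is the sample mean.

For $P=\hat P^{(k+1)}$ and $V=\hat V_k$, we have $\mathbb E_ng\le0$ and $4H^2\mathbb Eg=\mathcal E_k$. When $\alpha<1/2$, the two choices of $(B,q)$ give $(m^\alpha/n)^{1/(1+\alpha)}$ and $n^{-(1-\alpha)}$, whose minimum is $\phi_\alpha(n,m)$. When $\alpha\ge1/2$, the factor $\log^2(em)$ is absorbed because $m\le n$. $\square$

Substituting this bound in (2) gives a guarantee for the policy.

**Theorem 3.** *Under the conditions of Theorem 2, with probability at least $1-\delta$, for all $K\ge1$ and all $\rho$,*

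$$
\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\left[\gamma\,\bar C(\rho,\nu)\Big(\sup_{V\in\mathcal V}\min_{P\in\mathcal M}\|(P-P^*)V\|_{2,\nu}+\sqrt{U_n}\Big)+2\gamma^K\right].
$$

For fixed $\gamma$ and $\delta$, Theorem 2 matches Theorem 1 with $\ell=1$, up to powers of $\log n$. So does Theorem 3, when $P^*\in\mathcal M$, concentrability is bounded, and $K\ge H\log n$. In particular, reuse costs only logarithmic factors when the number of actions is polynomial in $n$.

## 5 Conclusion

The independence assumption in the analysis of IterVAML cannot be dropped. For exact backups and a fixed discount factor, we determined the worst-case cost of dropping it, up to logarithmic factors. Convexity limits that cost uniformly over action sets exactly when $\alpha<1/2$.

The sharp dependence on the horizon remains open, as does the need for the logarithmic factors. An upper bound for fitted backups would also have to account for the capacity of the value function class.

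## A Background Definitions and Results

The covering number $\mathcal N(\varepsilon,F,d)$ is the least number of closed $\varepsilon$-balls, centred in $F$, that cover $F$. A cover with arbitrary centres can be recentred by doubling the radius. The letters $c,C$ denote positive constants that may change between occurrences. In (F1)–(F5) they are absolute.

### A.1 Covering Numbers

**(F1)** Monotone functions from $\mathbb R$ to $[0,1]$ have $L_2(\mu)$ entropy at most $C/\varepsilon$, for every $\mu$ [van der Vaart and Wellner, 1996, Theorem 2.7.5].

**(F2)** Let $F$ be a class of $[-1,1]$-valued functions on $S$ points. For $\varepsilon<1/2$ and $\tau\in(0,1)$,

$$
\log\mathcal N(\varepsilon,F,\|\cdot\|_\infty)\le C\operatorname{fat}_{c\tau\varepsilon}(F)\log(eS/\varepsilon)\log^\tau(eS)
$$

[Rudelson and Vershynin, 2006, Theorem 4.4]. The fat-shattering dimension satisfies $\operatorname{fat}_u(F)\le C\sup_\mu\log\mathcal N(cu,F,L_2(\mu))$; see Mendelson and Vershynin [2003].

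### A.2 Convex Geometry

In a Euclidean space with standard Gaussian vector $g$, let $\mathsf w(K)=\mathbb E\sup_{f\in K}\langle g,f\rangle$. Let $\Pi_E$ be the orthogonal projection onto $E$. The volume radius of a $k$-dimensional set is the radius of a $k$-dimensional ball of the same volume.

**(F3)** For $N\geq1$, the set $K$ is covered by $e^N$ Euclidean balls of radius $C\mathsf w(K)/\sqrt N$. For any seminorm, the Euclidean unit ball is covered by $e^N$ seminorm balls of radius $C\,\mathbb E\|g\|/\sqrt N$. These are the Sudakov and dual Sudakov inequalities [Ledoux and Talagrand, 1991, Section 3.3].

**(F4)** For a symmetric convex body $K\subset\mathbb R^{k+j}$ and a $k$-dimensional subspace $E$,

$$
\operatorname{vol}_k(\Pi_EK)\operatorname{vol}_j(K\cap E^\perp)\le\tbinom{k+j}k\operatorname{vol}_{k+j}(K)
$$

[Rogers and Shephard, 1958].

**(F5)** Let $K\subset\mathbb R^D$ be a symmetric convex body, and let $v_k(K)$ be the largest volume radius of its $k$-dimensional orthogonal projections. For each $0\le j<D$ there is a $j$-dimensional subspace $G$ with

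$$
\mathsf w(\Pi_{G^\perp}K)\le C\sum_{cj<k\le D}\frac{\log(1+k)}{\sqrt k}\,v_k(K).
$$

This is the theorem of Milman and Pisier [1987] in the form stated by E. Milman [2015, Theorem 4.1], combined with Pisier's logarithmic bound on the Rademacher projection.

### A.3 Local Rademacher Complexity

**(F6)** Suppose that all $g\in\mathcal G$ satisfy $|g|\le1$ and $\mathbb Eg^2\le4\mathbb Eg$. Suppose also that $\sup_\mu\log\mathcal N(\varepsilon,\mathcal G,L_2(\mu))\le B\varepsilon^{-q}$ for $\varepsilon\le1$, where $B\ge1$ and $0<q<2$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy

$$
\mathbb Eg\le2\mathbb E_ng+C_q\big[(B/n)^{2/(2+q)}+\log(1/\delta)/n\big].
$$

The constant $C_q$ is bounded on compact subsets of $(0,2)$. This is Theorem 3.3 of Bartlett et al. [2005] with the sub-root function $C_q\sqrt{B/n}\,r^{1/2-q/4}$. That function bounds the local Rademacher complexity for $r\ge(B/n)^{2/(2+q)}$, by Theorem 2.1 of van der Vaart and Wellner [2011].

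## B Auxiliary Results

Constants may depend on $\alpha$, and in Appendix B.4 also on $\gamma$. For $t\ge1$, define

$$
\Psi(t,\varepsilon)=
\begin{cases}
\min\{t^\alpha\varepsilon^{-2\alpha},\ \varepsilon^{-2\alpha/(1-\alpha)}\},&\alpha<1/2,\\[2pt]
t\log^2(et)\,\varepsilon^{-2\alpha},&\alpha\ge1/2.
\end{cases}
$$

### B.1 Entropy of the Class in Theorem 1

**Proposition 4.** *The class constructed in Theorem 1 satisfies $\log\mathcal N(\varepsilon,\mathcal M,d_\mu)\le C(w_0^{2\alpha}+d\eta^{2\alpha})\varepsilon^{-2\alpha}$ for all $\mu$ and all $\varepsilon>0$.*

*Proof.* Let $\mu_b$ be the distribution of the exit label under $\mu$, conditioned on the exits of block $b$. If these exits have no mass, choose $\mu_b$ arbitrarily. The distance between two models is at most

$$
2|w-w'|+\eta\|h(\theta)-h(\theta')\|_\infty+\Delta\max_b\|\sigma^b_\theta-\sigma^b_{\theta'}\|_{2,\mu_b}.
$$

For each term, we partition the parameters into cells within which it is at most $\varepsilon/3$. One model from each cell of the common refinement gives a cover.

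The first two terms need at most $\lceil6w_0/\varepsilon\rceil$ and $\lceil12\eta/\varepsilon\rceil^d$ cells. Since $\log\lceil x\rceil\le Cx^{2\alpha}$, they obey the stated bound. The third needs at most $\exp(J\,E(\varepsilon/(6\Delta)))$ cells, where $E(u)$ bounds the $L_2(\mu_b)$ entropy of $\{\sigma_\theta^b\}$. By (3), it suffices to prove $E(u)\le Cu^{-2\alpha}$ for $\alpha\ge1/2$, and $E(u)\le Cm^{1-\alpha}u^{-2\alpha}$ for $\alpha<1/2$. We may assume $u<2$, as otherwise one ball suffices.

If $\alpha\ge1/2$, then $\sigma^b_\theta=\theta^b$. After ordering $\mathcal C$, this is a difference of two monotone sequences of partial sums. By (F1), $E(u)\le C/u\le Cu^{-2\alpha}$.

If $\alpha<1/2$, then $\sigma^b_\theta(c)=\langle c,v\rangle/\sqrt m$ for some $\|v\|_2\le1$. These functions lie in an ellipsoid of dimension at most $m$ whose squared semi-axes sum to one. Its Gaussian width is at most one, so (F3) gives $E(u)\le Cu^{-2}$. This suffices for $u\ge m^{-1/2}$. For smaller $u$, refining the cover at scale $m^{-1/2}$ by volume gives

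$$
E(u)\le Cm+m\log\frac{C}{u\sqrt m}\le Cm(u\sqrt m)^{-2\alpha}.\qquad\square
$$

### B.2 Entropy of Convex Classes in $L_t$

A maximum over many actions is controlled by $L_t$-norms with large $t$. The following lemma gives the cost of passing from $L_2$ to $L_t$.

**Lemma 5.** *Let $F$ be a compact convex class of $[-1,1]$-valued functions on a finite set $\mathcal Z$. Suppose that $\log\mathcal N(\varepsilon,F,L_2(\mu))\le\varepsilon^{-2\alpha}$ for all $\mu$ and $\varepsilon$. Then, for all $\mu$, $t\ge2$ and $\varepsilon\le1$,*

$$
\log\mathcal N(\varepsilon,F,L_t(\mu))\le C\,\Psi(t,\varepsilon)\log^C(e/\varepsilon).
$$

*Proof.* **Case $\alpha\ge1/2$.** Take a maximal family of $M$ functions at pairwise $L_t(\mu)$ distance greater than $\varepsilon$. Any two differ by more than $\varepsilon/2$ on a set of measure at least $p=(\varepsilon/4)^t$. Their $L_2(\mu)$ distance thus exceeds $2p$, so $\log M\le p^{-2}$.

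Draw $S=\lceil2p^{-3}\rceil$ points from $\mu$. Since $\binom M2e^{-Sp}<1$, some draw separates all pairs by more than $\varepsilon/2$ in supremum norm. Apply (F2) at radius $\varepsilon/4$, with $\tau=1/\log\log(eS)$. This gives $\log M\le C(\tau\varepsilon)^{-2\alpha}\log(eS/\varepsilon)$, and $\log S\le Ct\log(e/\varepsilon)$ completes this case.

**Case $\alpha<1/2$.** Put $s=1/(2\alpha)>1$ and $K=F-F$, and fix an integer $N\ge1$.

*Step 1: a section with small projections.* Let $\mathcal T_k$ be the compact set of linear maps $T:\mathbb R^{\mathcal Z}\to\mathbb R^k$ for which some distribution $\mu$ satisfies $\|Tf\|_2^2\le k\|f\|_{2,\mu}^2$ for all $f$. Mixing the distributions shows that $(T,T')\in\mathcal T_{k+j}$ whenever $T\in\mathcal T_k$ and $T'\in\mathcal T_j$. Define

$$
D_k(K)=k!\max_{T\in\mathcal T_k}\operatorname{vol}_k(TK),\qquad D_0(K)=1 .
$$

In every $L_2(\mu)$, the set $K$ is covered by $e^{2k}$ balls of radius $2k^{-s}$. Comparing volumes gives $D_k(K)\le(C_0k^{1-s})^k$.

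Let $\Lambda=C_0N^{1-s}$. The ratio $D_k(K)/\Lambda^k$ equals one at $k=0$ and is at most one for $k\ge N$. It is therefore maximized at some $k<N$. Let $T$ attain $D_k(K)$, with $T=0$ if $k=0$, and set $K'=K\cap\ker T$. For $T'\in\mathcal T_j$, apply (F4) to $(T,T')K$:

$$
D_k(K)\cdot j!\operatorname{vol}_j(T'K')\le D_{k+j}(K)\le D_k(K)\Lambda^j .
$$

Together with $K'\subset K$, this yields $D_j(K')\le(C_0\max\{j,N\}^{1-s})^j$.

A rank-$j$ orthogonal projection in $L_2(\mu)$, written in orthonormal coordinates and multiplied by $\sqrt j$, belongs to $\mathcal T_j$. Hence, in every $L_2(\mu)$ with $\mu$ of full support,

$$
v_j(K')\le C\max\{j,N\}^{1-s}/j. \tag{7}
$$

If $K'=\{0\}$, we go directly to Step 4.

*Step 2: a Gaussian vector for each $\mu$.* Let $g$ be a centred Gaussian vector in $\operatorname{span}K'$ with nondegenerate covariance $\Sigma$. Let $\langle\cdot,\cdot\rangle_\Sigma$ be the inner product in which $g$ is standard, and let $W(\Sigma)=\mathbb E\sup_{f\in K'}\langle g,f\rangle_\Sigma$. We claim that, for each $\mu$ of full support, some $\Sigma$ satisfies

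$$
\mathbb E\|g\|_{2,\mu}^2\le2,\qquad W(\Sigma)\le\Omega:=CN^{1-s}\log^3(eN). \tag{8}
$$

Equip $\operatorname{span}K'$ with the $L_2(\mu)$ inner product. For $i\ge0$, let $G_i$ be given by (F5) with $j=2^i-1$, or be the whole space if $j$ is at least its dimension. Let $E_i$ be the orthogonal complement of $G_0+\dots+G_i$ in $G_0+\dots+G_{i+1}$. The $E_i$ form an orthogonal decomposition, with $\dim E_i\le2^{i+1}$ and $E_i\perp G_i$. By (F5) and (7),

$$
\mathsf w(\Pi_{E_i}K')\le C(i+1)2^{-i/2}\max\{2^i,N\}^{1-s}.
$$

Let $\Sigma$ be $2^{-i-1}(i+1)^{-2}$ times the identity on $E_i$. Its trace is less than $2$, and

$$
W(\Sigma)\le C\sum_{i\ge0}(i+1)^2\max\{2^i,N\}^{1-s}\le\Omega .
$$

The series converges because $s>1$. This proves (8).

*Step 3: one Gaussian vector for all $\mu$.* The function $W$ is convex. To see this, take a basis in which two given covariances are both diagonal. Along the segment joining them,

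$$
W=\mathbb E\sup_{f\in K'}\sum_i\lambda_i^{-1/2}g_if_i,
$$

where the $\lambda_i$ are the diagonal entries and the $g_i$ are independent standard normals. The right side is convex in the coefficients $\lambda_i^{-1/2}$ and even in each of them, so it is nondecreasing in each positive coefficient. Each coefficient is convex in $\lambda_i$, and convexity of $W$ follows.

The vectors $(\mathbb Eg(z)^2)_{z\in\mathcal Z}$ arising from covariances with $W(\Sigma)\le\Omega$ thus form a convex set. Suppose that it misses the open set $\{x:\max_zx_z<5\}$. Separation gives a distribution $\mu$ with $\mathbb E\|g\|_{2,\mu}^2\ge5$ for all these covariances. Averaging $\mu$ with the uniform distribution contradicts (8). So one covariance satisfies both $W(\Sigma)\le\Omega$ and $\max_z\mathbb Eg(z)^2\le5$.

*Step 4: covering.* By (F3), $K'$ is covered by $e^N$ balls of radius $C\Omega/\sqrt N$ in $\|\cdot\|_\Sigma$. The variance bound gives $\|f\|_\infty\le\sqrt5\|f\|_\Sigma$, and $\mathbb E\|g\|_{t,\mu}\le C\sqrt t$ for every $\mu$. Using either the first inequality or the dual Sudakov inequality, we cover $K'$ by $e^{2N}$ balls in $L_t(\mu)$ of radius

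$$
\varepsilon_N=CN^{-s}\sqrt{\min\{t,N\}}\,\log^3(eN).
$$

It remains to pass from $K'$ to $K$. The set $TK$ has dimension less than $N$, so it is covered by $(3N^s)^N$ translates of $N^{-s}TK$ with centres in $TK$. Every $f\in K$ can thus be written as $f_0+N^{-s}f_1+f_2$. Here $f_0\in K$ is a fixed preimage of a centre, $f_1\in K$, and $f_2\in3K\cap\ker T=3K'$.

Consequently $\log\mathcal N(C\varepsilon_N,F,L_t(\mu))\le CN\log(eN)$. We have $N^{-s}\sqrt{\min\{t,N\}}\le\varepsilon$ once $N\ge\Psi(t,\varepsilon)$, and $\Psi(t,\varepsilon)\le\varepsilon^{-2}$. Taking $N=\lceil C\Psi(t,\varepsilon)\log^C(e/\varepsilon)\rceil$ absorbs the logarithm in $\varepsilon_N$ and completes the proof. $\square$

### B.3 A Dominating Next-State Distribution

Different models may lead to different next states. The next lemma shows that one distribution nearly dominates all of them. This is what removes the number of states from our bound.

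**Lemma 6.** *Under A2, for every $z$ and $u\in(0,1)$ there is a distribution $\lambda_z$ such that, with $D=Cu^{-4}$,*

$$
\|(P_z-D\lambda_z)_+\|_1\le u\quad\text{for all }P\in\mathcal M .
$$

*Proof.* Select $q_1,q_2,\dots$ from $\{P_z:P\in\mathcal M\}$ for as long as some choice increases the total mass of their pointwise maximum by more than $u$. If the process stops after at most $Cu^{-4}$ steps, the normalized maximum serves as $\lambda_z$.

Suppose that it runs for $M$ steps. Partition the states into sets $E_1,\dots,E_M$ according to which $q_i$ attains the maximum. Then $\sum_iq_i(E_i)>Mu$, so at least $Mu/2$ indices have $q_i(E_i)\ge u/2$. From these, form $k=\lfloor Mu/(2b)\rfloor$ disjoint groups of size $b=\lceil16/u\rceil$. We may assume $k\geq1$.

Let $I$ contain one independent uniform index from each group. By convexity, $q_I=k^{-1}\sum_{i\in I}q_i$ belongs to $\{P_z:P\in\mathcal M\}$. It gives mass at least $u/(2k)$ to each $E_i$ with $i\in I$.

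Fix a distribution $q$, and call $i$ *heavy* if $q(E_i)\ge u/(4k)$. There are at most $4k/u$ heavy indices, so $I$ contains at most $k/4$ of them in expectation. If $\|q-q_I\|_1\le u/8$, then $I$ contains at least $k/2$ of them. By Hoeffding's inequality, this has probability at most $e^{-k/8}$.

A cover of radius $u/8$ therefore needs at least $e^{k/8}$ balls. Assumption A2 with $\mu$ concentrated at $z$ gives $k\le512u^{-2}$, and so $M\le Cu^{-4}$. $\square$

### B.4 Covering Number of $\mathcal V$ and $\mathcal W$

**Proposition 7.** *Under A2, for every distribution $\mu$ on the respective domain and every $\varepsilon\le1$, the classes $\mathcal V$ and $\mathcal W$ have $L_2(\mu)$ entropy at most $C\,\Psi(\log_2A,\varepsilon)\log^C(e/\varepsilon)$.*

*Proof.* Fix $u\in(0,1/2)$, take $D$ and $\lambda_z$ from Lemma 6, and let

$$
t=\max\{2,\ \log(AD)/\log(1/\gamma)\},\qquad\text{so that}\quad\gamma(AD)^{1/t}\le1 .
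$$

For a distribution $\mu$ on $\mathcal Z$, write $\mu\lambda=\sum_z\mu(z)\lambda_z$. Split $P_z$ into $\min\{P_z,D\lambda_z\}$ and a remainder of mass at most $u$. For $|f|\le2H$, Hölder's inequality gives

$$
\|Pf\|_{t,\mu}\le D^{1/t}\|f\|_{t,\mu\lambda}+2Hu\qquad\text{for all }P\in\mathcal M. \tag{9}
$$

For each fixed $V$ with $|V|\le H$, Lemma 5 applies to $\{PV/H:P\in\mathcal M\}$. Thus $\{PV:P\in\mathcal M\}$ has a cover of radius $Hu$ in every $L_t(\mu)$, of size at most $M$, where $\log M\le C\Psi(t,u)\log^C(e/u)$.

We claim that $\mathcal V_k$ has a cover of radius $3kHu$ and size at most $M^k$ in every $L_t(\mu)$. This is clear for $k=0$. For the inductive step, extend a state distribution $\mu$ to a distribution $\bar\mu$ on $\mathcal Z$ by choosing actions uniformly. Given $V\in\mathcal V_k$ and $P\in\mathcal M$, first choose $V'$ from the cover of $\mathcal V_k$ under $\bar\mu\lambda$. Then choose $P'$ from the cover associated with $V'$ under $\bar\mu$. By (9),

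$$
\begin{aligned}
\|B_PV-B_{P'}V'\|_{t,\mu}
&\le\gamma A^{1/t}\big(\|P(V-V')\|_{t,\bar\mu}+\|(P-P')V'\|_{t,\bar\mu}\big)\\
&\le\|V-V'\|_{t,\bar\mu\lambda}+3Hu .
\end{aligned}
$$

This proves the claim.

Let $L=\lceil H\log(1/u)\rceil$. Each $B_P$ is a $\gamma$-contraction, so any $V\in\mathcal V_k$ with $k>L$ is within $2H\gamma^L\le2Hu$ of $\mathcal V_L$ in supremum norm. Hence $\mathcal V$ has a cover of radius $(3L+2)Hu$ and size at most $(L+1)M^L$. One more application of (9) covers $\mathcal W$ with radius $CLu$ and size at most $(L+1)M^{L+1}$.

Choose $u=c\varepsilon/\log(e/\varepsilon)$, with $c$ small enough that both radii are at most $\varepsilon$. Then $L\le C\log(e/\varepsilon)$ and $t\le C\log_2A\cdot\log(e/\varepsilon)$. The result follows because the $L_t$-norm dominates the $L_2$-norm. $\square$

## C Brief Comparison with Earlier Work

**Reuse in fitted value iteration.** Munos and Szepesvári [2008] analyze a single-sample variant of fitted value iteration. Haußmann et al. [2026] treat one reused dataset through a bound that is uniform over regression functions and targets. Both use a fixed regression class. Antos et al. [2007] observe that a maximum over continuous actions can destroy capacity bounds, which anticipates one ingredient of our examples. Theorem 1 turns this obstacle to the analysis into an error of the algorithm, and it does so with targets that never change.

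**Value-aware losses.** Value-targeted regression [Ayoub et al., 2020] pairs each transition with a value function chosen before that transition is observed, which avoids the dependence studied here. Jiang [2024] and Voelcker et al. [2025] identify biases in related losses that persist with unlimited data. Our examples use exact model expectations and a correctly specified class, so their errors come from reuse alone.

**Adaptive overfitting.** Selecting a feature for its correlation with noise, and then fitting it to the same noise, is a classical failure [Freedman, 1983]. It also drives the attack of Blum and Hardt [2015]. In our construction, value iteration carries out this selection within the capacity allowed by A2.

**Entropy estimates.** General bounds for functions of $A$ coordinates, such as that of Foster and Rakhlin [2019], grow polynomially in $A$. For $\alpha\ge1/2$, Lemma 5 is a direct consequence of Rudelson and Vershynin [2006]. For $\alpha<1/2$, it improves the nearly linear dependence on $t$ given by their bound to $t^\alpha$, with a cap that is independent of $t$. Steps 2 and 3 adapt the volumetric and convex-programming approach to factorization of Dadush et al. [2018], including their convexity argument. Step 1 is in the spirit of determinant arguments for $s$-numbers; see Ullrich [2024].
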